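# The Lovász $\vartheta$ function, noisy kernel products and hiding large cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-class SVM approximates the Lovász $\vartheta$ function on a random graph with a planted clique. The $\vartheta$ function, however, still finds a clique of size $C\sqrt n$ after an adversary deletes edges outside it. We prove that this robustness cannot be obtained from few noisy matrix–vector products. Consider any algorithm that makes $T$ adaptive products of the adjacency matrix with unit vectors, each with independent Gaussian error of standard deviation $\eta\le1$ per coordinate. Fix $\varepsilon>0$ and suppose $T/\eta^2\le n^{\varepsilon^2/30}$. An oblivious adversary, deleting an arbitrarily small constant fraction of the edges, then prevents the algorithm from naming a single vertex of a planted clique of any size up to $n^{1-\varepsilon}$. Such an algorithm also cannot approximate $\vartheta$ on all graphs within a factor $n^{1-3\varepsilon}$. The bounds need no complexity assumption and allow unlimited computation between products. The earlier bound for the semirandom problem covers exact integer products, which ours does not, but it is vacuous for cliques of size $\sqrt n$ or more.

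## 1 Introduction

Jethava, Martinsson, Bhattacharyya and Dubhashi [11] expressed the Lovász $\vartheta$ function [13] as a kernel learning problem for the one-class SVM. They showed that one explicit kernel nearly solves this problem on a random graph with a planted clique, and proposed the SVM as a scalable substitute for the semidefinite program.

Spectral and message passing methods also find planted cliques of size $C\sqrt n$ [1, 8]. What distinguishes $\vartheta$ is that it keeps working when an adversary removes edges outside the clique [10]. It is natural to ask whether a better kernel, or a kernel learned during the run, can do the same at low cost. We answer this negatively for all methods that see the graph only through noisy matrix–vector products. They need polynomially many products even when the clique has $n^{0.99}$ vertices.

### 1.1 Contributions

**1.** We assign cost $T/\eta^2$ to $T$ products with Gaussian error $\eta\le 1$. For every $k\le n^{1-\varepsilon}$ we give a stochastic block model with independent blocks of size $k$, such that turning a random block into a clique cannot be detected at cost $n^{\varepsilon^2/30}$. The theorem is stated in Section 2 and proved in Sections 4–6.

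**2.** The same cost bound follows for the semirandom planted clique problem (Section 3). The closest earlier result is due to Rashtchian, Woodruff, Ye and Zhu [17]. They proved that detection needs $\tilde\Omega(n/k^2)$ exact products with polynomially bounded integer vectors. That bound says nothing for $k\ge\sqrt n$, the range in which $\vartheta$ succeeds. Their argument counts a product as $n$ linear measurements, and no such argument can pass $\sqrt n$, because $\tilde O(n^2/k^2)$ entries suffice to detect the clique [16, 17].

Other related bounds concern logarithmically many products for principal component analysis [18], or boundedly many first order iterations [5]. Monotone adversaries are also known to move the statistical threshold of the sparse block model [14].

**3.** We show that cost $n^{\varepsilon^2/30}$ does not suffice to approximate $\vartheta$ within $n^{1-3\varepsilon}$ on all graphs (Section 3). This limits every orthogonal labelling whose SVM value can be estimated at that cost.

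**Notation** A graph $G$ on $[n]$ has $0/1$ adjacency matrix $\mathbf A$ and complement $\bar G$. We write $G(n,p,k)$ for $G(n,p)$ with a clique added on a uniformly random $k$-set. Norms are Euclidean or Frobenius unless marked otherwise. The standard Gaussian density in any dimension is $\varphi$. For a multi-index $\alpha$, the Hermite polynomial $H_\alpha$ is defined by
$$\exp\big(\langle g,v\rangle-\|v\|^2/2\big)=\sum_\alpha H_\alpha(g)\,v^\alpha/\alpha!.$$
Total variation distance is $\mathrm{TV}$. Constants $C,c$ and the rates in $O(\cdot)$ and $o(\cdot)$ depend only on the fixed parameters $\varepsilon,p,\delta$.

## 2 Kernel machines and noisy products

Let $\mathcal K(G)$ be the set of positive semidefinite matrices with unit diagonal that vanish on the non-edges of $G$. The characterization in [11] is
$$\vartheta(G)=\min_{\mathbf K\in\mathcal K(G)}\omega(\mathbf K),\qquad \omega(\mathbf K)=\max_{x\ge0}\Big(2\sum_i x_i-x^\top\mathbf Kx\Big).\tag{1}$$
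For the kernel $\mathbf K=\mathbf I+\mathbf A/\rho$ used there, a gradient of the objective takes one product with $\mathbf A$. This suggests the following model.

**Definition 2.1.** *A product algorithm with error $\eta$ chooses vectors $v_1,\dots,v_T$ of norm at most $1$. After choosing $v_t$ it receives $\mathbf Av_t+\eta\xi_t$, where the $\xi_t$ are independent $N(0,\mathbf I)$. Each $v_t$, and the output, may be any measurable function of the earlier answers and of private coins. For $0<\eta\le1$, the cost is $T/\eta^2$.*

Some limit on precision is needed, since one exact product with a multiple of $(1,2,4,\dots)$ reveals $\mathbf A$. On a random graph the coordinates of $\mathbf Av$ fluctuate on a scale of order one for unit $v$, and our budget permits errors polynomially smaller than that.

Many operations reduce to products.

- Applying a Laplacian, given the degrees, takes one product. So does applying the adjacency matrix of $\bar G$.
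- A graph neural network layer of width $r$ with sum aggregation takes $r$ products.
- A learned kernel $\mathbf I+\mathbf A\circ\sum_{j\le r}\pm w_jw_j^\top$ is applied with $r$ products, since $(\mathbf A\circ ww^\top)v=w\circ\mathbf A(w\circ v)$.

**The block model** Fix $p\in(0,1)$ and $\delta\in(0,1]$, and put
$$\pi(z)=p\Big(1-\delta\,\frac{1+\sin z}{2}\Big).$$
Let $N=\lfloor n/k\rfloor$, and take disjoint blocks $B_1,\dots,B_N\subseteq[n]$ of size $k$. Draw independent standard Gaussians $z_{ab}=z_{ba}$ for $a<b$. The graph $G_0$ joins $i\in B_a$ to $j\in B_b$ independently with probability $\pi(z_{ab})$ for $a\ne b$, and has no other edges. For $s\in[N]$, the graph $G_s$ is $G_0$ with $B_s$ made into a clique.

**Theorem 2.1.** *Fix $\varepsilon,p\in(0,1)$ and $\delta\in(0,1]$, and let $1\le k\le n^{1-\varepsilon}$. Take any product algorithm of cost at most $n^{\varepsilon^2/30}$, which may know the blocks. Let $\mathbb P_s$ be the law of its coins and answers on $G_s$. Then*
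$$\frac1N\sum_{s=1}^N\mathrm{TV}(\mathbb P_s,\mathbb P_0)=o(1).$$

**Discussion:** The clique is one diagonal entry in the $N\times N$ matrix of block densities. It is known that random off-diagonal entries can hide the diagonal of a real matrix from products [2]. Here that is not enough. Each product returns $k$ numbers per block, and $k$ can be any fixed power of $N$. Since the mean of an edge determines its law, the variance, skewness and higher cumulants of these numbers measure the off-diagonal densities again.

We therefore raise the diagonal entry gradually while moving the other densities so that the effects on the first $\lfloor5/\varepsilon\rfloor$ cumulants cancel together. The motion depends on the run of the algorithm, but only through a short summary. This is what allows us to handle adaptivity.

## 3 Semirandom planted cliques and the $\vartheta$ function

In the semirandom problem, an adversary may delete any edges of $G(n,p,k)$ that are not inside the planted clique.

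**Fact 3.1.** [10] *There is a constant $C$ such that for $k\ge C\sqrt n$ the following holds with high probability over $G(n,1/2,k)$. Every graph $G'$ obtained by such deletions has $\vartheta(\bar G')=k$, and its planted clique can be recovered in polynomial time using $\vartheta$.*

**Theorem 3.1.** *Let $\varepsilon,p,\delta,k$ be as in Theorem 2.1. There is a randomized adversary for $G(n,p,k)$ that knows only the location of the clique and deletes at most $(\delta+o(1))p\binom n2$ edges in expectation, such that every product algorithm of cost at most $n^{\varepsilon^2/30}$ that outputs one vertex hits the clique with probability $o(1)$.*

*Proof.* The adversary picks $s\in[N]$ uniformly, names the clique $B_s$, and chooses the other blocks uniformly from the remaining vertices. It deletes all edges inside the other blocks and all edges at leftover vertices. This affects $O(nk)=o(n^2)$ pairs. It then draws $z$ and deletes each edge between $B_a$ and $B_b$ independently with probability $\delta(1+\sin z_{ab})/2$.

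The result is $G_s$, and $s$ is independent of the ordered blocks. Reveal the blocks to the algorithm. On $G_0$ its output would lie in $B_s$ with probability at most $1/N$. By Theorem 2.1 the probability on $G_s$ is at most $1/N+o(1)$. $\square$

**Theorem 3.2.** *Fix $\varepsilon\in(0,1/3)$ and let $n$ be large. No product algorithm of cost at most $n^{\varepsilon^2/30}$ outputs a number in $[\vartheta(G),\,n^{1-3\varepsilon}\vartheta(G)]$ with probability at least $2/3$ on every $n$-vertex graph $G$.*

*Proof.* Take $k=\lfloor n^{1-\varepsilon}\rfloor$. The number $\vartheta(\bar G)$ lies between the clique number and the chromatic number of $G$ [13]. Hence $\vartheta(\bar G_0)\le N\le2n^\varepsilon$ and $\vartheta(\bar G_s)\ge k$ for $s\ge1$. Run the algorithm on the complement. With probability at least $2/3$ its output is below $k$ on $G_0$, and at least $k$ on $G_s$. So $\mathrm{TV}(\mathbb P_s,\mathbb P_0)\ge1/3$ for every $s\ge 1$, contradicting Theorem 2.1. $\square$

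**Discussion:** Without the adversary, one product with the constant vector finds the clique when $k\ge C\sqrt{n\log n}$, by Kučera's degree argument [12]. The difficulty in Theorem 3.1 thus comes from the deletions.

Suppose a rule assigns a kernel $\mathbf K\in\mathcal K(G)$ to every graph, and that $\omega(\mathbf K)$ can be estimated within a factor $2$, with probability $2/3$, at cost $n^{\varepsilon^2/30}$. By (1) and Theorem 3.2, some graph has $\omega(\mathbf K)>\frac14n^{1-3\varepsilon}\vartheta(G)$.

The common dense subgraph problem of [11] is affected too. Take a fixed number $M$ of independent copies of $G(n,1/2)$ with a common planted clique. An adversary who sees them can cut each down to their intersection, which is $G(n,2^{-M},k)$, and then make the same deletions from Theorem 3.1 in all of them.

## 4 Block statistics of a run

We begin the proof of Theorem 2.1. A product with error $\eta$ can be simulated by averaging $\lceil2/\eta^2\rceil$ products with error $\sqrt2$ and adding noise. We may then fix the coins. So assume that the algorithm is deterministic, has error $\sqrt2$, and makes $T\le3n^{\varepsilon^2/30}$ products. Set
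$$D=\lfloor5/\varepsilon\rfloor,\qquad R=\binom{2T+D}{D},\qquad L=\lceil N^{0.35}\rceil,\qquad\mu=N^{-0.9},\qquad\ell=(\log n)^{-2}.$$
Since $N\ge n^\varepsilon/2$,
$$T=O(N^{\varepsilon/30}),\qquad R=O(N^{1/6}),\qquad k=O(N^{1/\varepsilon-1}),\qquad\log n=O(\log N).\tag{2}$$

**Splitting the noise** Let $V\in\mathbb R^{n\times T}$ have columns $v_t$. Write the matrix of answers as $\mathbf AV+g+g'$, where $g,g'$ are independent standard Gaussian matrices. Rows are denoted $V_i,g_i,g_i'$. The *record* of the run is
$$\tau=(x,g'),\qquad x=\mathbf AV+g.$$
It determines the answers, and hence $V$. For every fixed real symmetric matrix $\mathbf A$, the record has probability density
$$F=F_\tau(\mathbf A)=\varphi(g')\,\varphi(x-\mathbf AV).$$
Derivatives in $\mathbf A$ are always taken with $\tau$ fixed. Thus $V$ stays fixed while $g=x-\mathbf AV$ varies.

For each of the $R$ pairs of multi-indices $\alpha,\beta\in\mathbb Z_{\ge0}^T$ with $|\alpha|+|\beta|\le D$, define
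$$\Psi_a(\alpha,\beta)=\sum_{i\in B_a}H_\alpha(g_i)V_i^\beta,\qquad \Psi'_a(\alpha,\beta)=\sum_{i\in B_a}H_\alpha(g'_i)V_i^\beta.$$
The vectors $\Psi_a\in\mathbb R^R$ govern the derivatives of $F$, but they are not determined by $\tau$. The vectors $\Psi_a'$ are, and will stand in for them.

**Definition 4.1.** *Block $a$ is regular if $\sum_{i\in B_a}\|V_i\|^2\le\mu$ and $\|\Psi'_a\|_\infty\le n^2$. For a regular block, $\Phi_a$ is $\Psi'_a$ rounded coordinatewise to the nearest multiple of $n^{-2}$. Otherwise $\Phi_a$ is a special symbol. The summary of $\tau$ is $\Phi=(\Phi_1,\dots,\Phi_N)$.*

**Interpolation** Fix $s\in[N]$. For $u\in[0,1]$, let $\mathbf A^u$ be the adjacency matrix of $G_0$ with the off-diagonal entries inside $B_s$ replaced by $u$. Put
$$q(\tau;u,z)=\mathbb E_z\,F_\tau(\mathbf A^u),$$
where $\mathbb E_z$ averages over the edges given $z$. This function is smooth in $(u,z)$.

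Let $\kappa_d(r)$ be the $d$th cumulant of a Bernoulli($r$) variable. We have $\kappa_1=r$ and $\kappa_{d+1}=r(1-r)\kappa_d'$, so $\kappa_d$ is a polynomial of degree exactly $d$. Hence the functions
$$m_d(z)=\kappa_d'(\pi(z))\,\pi'(z),\qquad 1\le d\le D,$$
are linearly independent. They and their derivatives are bounded. We use the following form of the standard cumulant expansion (compare [3]).

**Lemma 4.1.** *If $f$ is smooth on $[0,1]$ and $Y$ is Bernoulli($r$), then*
$$\Big|f(1)-f(0)-\sum_{d=1}^D\frac{\kappa'_d(r)}{d!}\,\mathbb Ef^{(d)}(Y)\Big|\le C\int_0^1|f^{(D+1)}|.$$

*Proof.* Differentiating $\log\mathbb Ee^{tY}$ in $r$ gives $e^t-1=\mathbb Ee^{tY}\sum_{d\ge1}\kappa_d'(r)t^d/d!$. Comparing powers of $t$ shows that the left side of the lemma vanishes for polynomials of degree at most $D$. Subtract from $f$ its Taylor polynomial of degree $D$ at $0$. The remainder and its first $D$ derivatives are bounded on $[0,1]$ by $\int_0^1|f^{(D+1)}|$. $\square$

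**Definition 4.2.** *Let $s\in\Gamma\subseteq[N]$, and let $\Phi_a\in\mathbb R^R$ be given for $a\in\Gamma$. Let $X_{ab}\in[-1,1]$ be indexed by the unordered pairs in $\Gamma$. For $1\le d\le D$, let $\mathbf C_d$ be the symmetric $\Gamma\times\Gamma$ matrix with off-diagonal entries $X_{ab}m_d(z_{ab})$ and zero diagonal, except that $(\mathbf C_1)_{ss}=1$. We call $X$ balanced at $z$ if*
$$\sum_{b\in\Gamma}(\mathbf C_d)_{ab}\,\Phi_b=0\qquad\text{for all }a\in\Gamma\text{ and }1\le d\le D.$$

Moving $z$ with a balanced velocity cancels the effect of increasing $u$.

**Lemma 4.2.** *Fix $s\in S\subseteq[N]$ with $|S|=L$. There is a function $\mathcal E(\tau;u,z)\ge0$ with $\int\mathcal E\,d\tau=o(1)$, uniformly in $u,z,s,S$, that has the following property. Suppose $s\in\Gamma\subseteq S$, all blocks of $\Gamma$ are regular for $\tau$, and $X$ is balanced at $z$ for the summary of $\tau$. Then*
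$$\Big|\partial_uq+\sum_{\{a,b\}\subseteq\Gamma}X_{ab}\,\partial_{z_{ab}}q\Big|\le\mathcal E(\tau;u,z).$$

*Proof.* We compute the derivatives, cancel their main terms, and bound what is left.

*Derivatives.* For $i\ne j$, increasing $A_{ij}=A_{ji}$ by $h$ multiplies $F$ by
$$\exp\Big(h\langle g_i,V_j\rangle-\tfrac{h^2}2\|V_j\|^2\Big)\exp\Big(h\langle g_j,V_i\rangle-\tfrac{h^2}2\|V_i\|^2\Big).\tag{3}$$
Write $\partial_{ij}$ for the corresponding derivative. Define symmetric bilinear forms on $\mathbb R^R$ by
$$Q_d(y,y')=\sum_{|\alpha|+|\beta|=d}\frac{y(\alpha,\beta)\,y'(\beta,\alpha)}{\alpha!\,\beta!}.$$
Expanding (3) in Hermite polynomials gives, for $a\ne b$,
$$\sum_{i\in B_a,\,j\in B_b}\frac{\partial_{ij}^dF}{d!}=F\,Q_d(\Psi_a,\Psi_b).$$
Apply Lemma 4.1 to each edge between $B_a$ and $B_b$, with the other edges fixed. This gives
$$\partial_{z_{ab}}q=\sum_{d=1}^Dm_d(z_{ab})\,\mathbb E_z\big[F\,Q_d(\Psi_a,\Psi_b)\big]+r_{ab}.\tag{4}$$
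Here $|r_{ab}|$ is at most $C$ times the sum, over the $k^2$ pairs $(i,j)$, of the mean of $|\partial_{ij}^{D+1}F|$ when $A_{ij}$ is uniform on $[0,1]$ and the other entries keep their law. Directly from (3),
$$\partial_uq=\mathbb E_z\Big[F\Big(\tfrac12Q_1(\Psi_s,\Psi_s)-\zeta\Big)\Big],\qquad \zeta=\sum_{i\in B_s}\langle g_i,V_i\rangle.\tag{5}$$

*Cancellation.* Let $\chi_a$ indicate that block $a$ is regular. Put $\Delta_a=\Psi_a-\Phi_a$ for regular blocks and $\Delta_a=0$ otherwise. The terms containing $Q_d$ in the derivative of the lemma add up to
$$\frac12\sum_{d=1}^D\mathbb E_z\Big[F\sum_{a,b\in\Gamma}(\mathbf C_d)_{ab}\,Q_d(\Psi_a,\Psi_b)\Big].$$
Since $X$ is balanced and $\mathbf C_d$ is symmetric, we may replace both $\Psi_a$ and $\Psi_b$ here by $\Delta_a$ and $\Delta_b$. The entries of $\mathbf C_d$ are bounded, so we may take
$$\mathcal E=C\sum_{a,b\in S}\sum_{d=1}^D\mathbb E_z\big[F\,|Q_d(\Delta_a,\Delta_b)|\big]+\sum_{\{a,b\}\subseteq S}\chi_a\chi_b|r_{ab}|+\chi_s\,\mathbb E_z\big[F|\zeta|\big].\tag{6}$$

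*The first term of (6).* Fix the matrix $\mathbf A$ and work under the probability measure $F_\tau(\mathbf A)\,d\tau$. Then $V$ is a function of $g+g'$. Given $g+g'$, the pairs $(g_i,g_i')$ are independent, and the law of each is invariant under swapping its two members. Thus $\Psi_a(\alpha,\beta)-\Psi'_a(\alpha,\beta)$ is conditionally a sum of independent centred terms.

If $\beta\ne0$, then $V_i^{2\beta}\le\|V_i\|^2$. The event $\sum_{i\in B_a}\|V_i\|^2\le\mu$ depends only on $g+g'$. Therefore
$$\mathbb E\,\Delta_a(\alpha,\beta)^2\le2n^{-4}+2\mu\,\mathbb E\max_i\big(H_\alpha(g_i)-H_\alpha(g_i')\big)^2\le C\mu\log^Dn\qquad(\beta\ne0).$$
Also $\mathbb E\,\Delta_a(\alpha,0)^2\le Ck$, while $|\Delta_b(0,\alpha)|\le n^{-2}$ because that coordinate involves no noise. The form $Q_d$ pairs $(\alpha,\beta)$ with $(\beta,\alpha)$. Cauchy–Schwarz now gives, also when $a=b$,
$$\mathbb E|Q_d(\Delta_a,\Delta_b)|\le CR\big(\mu\log^Dn+\sqrt k\,n^{-2}\big)\le CR\mu\log^Dn.$$

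*The second term.* If $i$ and $j$ lie in regular blocks, then (3) gives
$$|\partial_{ij}^{D+1}F|\le C\,F\,\mu^{(D+1)/2}\big(1+\|g_i\|+\|g_j\|\big)^{D+1}.$$
For every real value of $A_{ij}$, the function $F$ is a probability density under which $g$ is standard Gaussian. Hence $\int\chi_a\chi_b|r_{ab}|\,d\tau\le Ck^2(\mu T)^{(D+1)/2}$.

*The third term.* Column $t$ of $g$ is independent of $v_t$. When $s$ is regular, the restriction of $v_t$ to $B_s$ has norm at most $\sqrt\mu$. Summing over $t$ gives $\mathbb E[\chi_s|\zeta|]\le T\sqrt\mu$.

Altogether,
$$\int\mathcal E\,d\tau\le CL^2R\mu\log^Dn+CL^2k^2(\mu T)^{(D+1)/2}+T\sqrt\mu.$$
By (2), the first term is $O(N^{-1/30}\log^Dn)$ and the last is $o(1)$. Since $\mu T=O(N^{-0.8})$ and $D+1>5/\varepsilon$, the middle term is $O(N^{0.7+(2/\varepsilon-2)-2/\varepsilon})=o(1)$. $\square$

## 5 Moving the densities between blocks

We now construct balanced velocities whose flow nearly preserves the law of $z$. In this section the vectors $\Phi_a$ are fixed and do not depend on $z$.

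Given $(\Phi_a)_{a\in\Gamma}$, let $\mathbf P$ be the orthogonal projection onto the column space of the $\Gamma\times R$ matrix with these rows. The *leverage* of $a$ is $P_{aa}$. The next proof uses the tangent space familiar from matrix completion [4], and an estimate for Gaussian flows in the style of [7]. It needs two standard facts.

**Fact 5.1.**

- *[19] Let $\mathbf W$ be a sum of independent positive semidefinite $m\times m$ matrices, each of operator norm at most $b$. If $\mathbb E\mathbf W\succeq\lambda\mathbf I$, then $\Pr[\lambda_{\min}(\mathbf W)<\lambda/2]\le m\exp(-\lambda/(8b))$.*
- *[15, Section 1.3] Let $z$ be standard Gaussian, and let $X$ be a smooth bounded vector field with bounded derivative. Then $\mathbb E\big(\langle X,z\rangle-\operatorname{div}X\big)^2\le\mathbb E\|X\|^2+\mathbb E\|\nabla X\|^2$.*

**Lemma 5.1.** *Let $s\in\Gamma\subseteq[N]$, and suppose all leverages of $(\Phi_a)_{a\in\Gamma}$ are at most $\ell$. On the coordinates $z_{ab}$ with $a,b\in\Gamma$, there are a vector field $X$, with flow $Z_u$, and a set $\mathcal G$ of Gaussian measure $1-o(1)$, such that for all $u\in[0,1]$:*

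*(a) if $z\in\mathcal G$, then $X(Z_uz)$ is balanced at $Z_uz$;*

*(b) $\int_{\mathcal G}f(Z_uz)\varphi(z)\,dz\le(1+o(1))\int f(z)\varphi(z)\,dz$ for every measurable $f\ge0$.*

*Proof.* We write the balance condition as a linear system, show that the system is well conditioned, and follow its solution.

*The linear system.* On symmetric $\Gamma\times\Gamma$ matrices, consider the orthogonal projection
$$\Pi\mathbf Y=\mathbf Y-(\mathbf I-\mathbf P)\mathbf Y(\mathbf I-\mathbf P)=\mathbf P\mathbf Y+(\mathbf I-\mathbf P)\mathbf Y\mathbf P,$$
and let $\mathcal T$ be its range. Then $\|\Pi\mathbf Y\|\le2\|\mathbf P\mathbf Y\|$, and $\Pi\mathbf Y=0$ exactly when $\mathbf Y\mathbf P=0$. If $\mathbf P=0$, take $X=0$. Otherwise let $\mathbf e_a$ be the standard basis vectors, and define vectors of $\mathcal T^D$ by
$$w_0=\big(\Pi(\mathbf e_s\mathbf e_s^\top),0,\dots,0\big),\qquad w_e=\big(m_d(z_e)\,\Pi(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top)\big)_{d=1}^D\quad\text{for }e=\{a,b\}.$$
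The equations in Definition 4.2 say that $w_0+\sum_eX_ew_e=0$.

Let $w_e'$ be the derivative of $w_e$ in $z_e$. The leverage bound gives
$$\|w_0\|,\ \|w_e\|,\ \|w_e'\|\le C\sqrt\ell.\tag{7}$$
For $Y=(\mathbf Y_1,\dots,\mathbf Y_D)\in\mathcal T^D$ we have $\langle w_e,Y\rangle=2\sum_dm_d(z_e)(\mathbf Y_d)_{ab}$. Hence
$$\sum_e\big(\langle w_e,Y\rangle^2+\langle w'_e,Y\rangle^2\big)\le C\|Y\|^2.\tag{8}$$
Let $\mathbf W(z)=\sum_ew_ew_e^\top$, an operator on $\mathcal T^D$. By the same formula, $\|\mathbf W(z)\|_{\rm op}\le C_1$ for a constant $C_1$, and
$$\|\mathbf W(z)-\mathbf W(\tilde z)\|_{\rm op}\le C\|z-\tilde z\|_\infty.\tag{9}$$

*Conditioning.* The $m_d$ are linearly independent, so their Gram matrix under the Gaussian measure has least eigenvalue $\lambda>0$, a constant. Every $\mathbf Y\in\mathcal T$ equals $\Pi\mathbf Y$, and so
$$|Y_{aa}|\le\sqrt\ell\,\big(\|\mathbf Y\mathbf e_a\|+\|\mathbf Y(\mathbf I-\mathbf P)\mathbf e_a\|\big),\qquad \sum_aY_{aa}^2\le4\ell\|\mathbf Y\|^2.$$
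Therefore, for $Y\in\mathcal T^D$ and large $n$,
$$\langle Y,(\mathbb E\mathbf W)Y\rangle\ge4\lambda\sum_d\sum_{a<b}(\mathbf Y_d)_{ab}^2\ge2\lambda(1-4\ell)\|Y\|^2\ge\lambda\|Y\|^2.$$
By (7) and Fact 5.1, $\mathbf W(z)\succeq(\lambda/2)\mathbf I$ except with probability $DN^2e^{-c/\ell}=o(1)$.

*The vector field.* Fix a smooth compactly supported function $h$ with $h(t)=1/t$ on $[\lambda/4,C_1]$. Define
$$X_e(z)=-\langle w_e,h(\mathbf W)w_0\rangle.$$
By (7) and (8), $\|X\|\le C\sqrt\ell\le1$ everywhere. Since $\sum_eX_ew_e=-\mathbf Wh(\mathbf W)w_0$, the velocity $X(z)$ is balanced whenever $\mathbf W(z)\succeq(\lambda/4)\mathbf I$.

Next we bound $\nabla X$. We have $(\partial_{z_e}\mathbf W)Y=w_e'\langle w_e,Y\rangle+w_e\langle w_e',Y\rangle$. So $\sum_e\|(\partial_{z_e}\mathbf W)Y\|^2\le C\|Y\|^2$, also for complex $Y$. Write $h(t)=\int\hat h(\xi)e^{\mathrm i\xi t}d\xi$. Duhamel's formula gives
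$$\partial_{z_e}h(\mathbf W)=\int\mathrm i\xi\,\hat h(\xi)\int_0^1e^{\mathrm ir\xi\mathbf W}(\partial_{z_e}\mathbf W)\,e^{\mathrm i(1-r)\xi\mathbf W}\,dr\,d\xi.$$
The exponentials are unitary, so Minkowski's inequality yields $\sum_e\|\partial_{z_e}h(\mathbf W)w_0\|^2\le C\|w_0\|^2$. Moreover,
$$\partial_{z_{e'}}X_e=-\mathbf 1_{e=e'}\langle w_e',h(\mathbf W)w_0\rangle-\langle w_e,\partial_{z_{e'}}h(\mathbf W)w_0\rangle.$$
Using (7) and (8) again, $\|\nabla X\|^2\le C\ell$ everywhere. Thus $X$ generates a global flow of diffeomorphisms $Z_u$. By Fact 5.1, the function $\sigma(z)=\langle X,z\rangle-\operatorname{div}X$ satisfies $\mathbb E|\sigma|\le C\sqrt\ell$.

*The flow.* Liouville's formula gives
$$J_u(z):=\frac{\varphi(Z_uz)\det\nabla Z_u(z)}{\varphi(z)}=\exp\Big(-\int_0^u\sigma(Z_rz)\,dr\Big),$$
and a change of variables gives $\mathbb E[f(Z_uz)J_u(z)]=\mathbb Ef(z)$. Put $I_u(z)=\int_0^u|\sigma(Z_rz)|\,dr$. When $I_u<1$ we have $J_u\ge1/3$. Hence
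$$\mathbb E\min(I_1,1)=\int_0^1\mathbb E\big[|\sigma(Z_uz)|\,\mathbf 1_{I_u<1}\big]\,du\le3\,\mathbb E|\sigma|\le C\sqrt\ell.$$
By Markov's inequality, the set
$$\mathcal G=\{z:\ I_1(z)\le\ell^{1/4},\ \ \mathbf W(z)\succeq(\lambda/2)\mathbf I\}$$
has measure $1-o(1)$. On it $J_u\ge\exp(-\ell^{1/4})$, which proves (b). Finally $\|Z_uz-z\|\le C\sqrt\ell$, so (9) gives $\mathbf W(Z_uz)\succeq(\lambda/4)\mathbf I$ for $z\in\mathcal G$ and large $n$. This proves (a). $\square$

Small leverages can be arranged by discarding a few blocks, as in the outlier removal of Dunagan and Vempala [9].

**Lemma 5.2.** *From any set of regular blocks one can delete $O(R^2\log^3n)$ blocks so that all leverages, computed within the remaining set, are at most $\ell$.*

*Proof.* Repeatedly delete the first block whose current leverage exceeds $\ell$. Consider the integer matrix $n^4\sum_a\Phi_a\Phi_a^\top$, summed over the current set. The product of its nonzero eigenvalues is a positive integer, being a coefficient of the characteristic polynomial up to sign. It is at most $n^{CR}$.

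Deleting a block of leverage $1$ lowers the rank, which happens at most $R$ times. Deleting a block of leverage $P_{aa}<1$ preserves the rank and multiplies the product by $1-P_{aa}\le e^{-\ell}$. So each value of the rank accounts for $O(R\log n/\ell)$ deletions. $\square$

## 6 Hiding the clique

*Proof of Theorem 2.1.* Fix $s\in S\subseteq[N]$ with $|S|=L$. Given a record $\tau$, apply Lemma 5.2 to the regular blocks of $S$ and call the result $\Gamma$. This set depends on $S$ and the summary $\Phi$, but not on $s$.

If $s\in\Gamma$, take the flow $Z_u^\tau$ and the set $\mathcal G(\tau)$ from Lemma 5.1. Coordinates of $z$ outside the pairs of $\Gamma$ are left fixed by the flow and unrestricted by the set. If $s\notin\Gamma$, put $\mathcal G(\tau)=\emptyset$. These objects depend on $\tau$ only through $\Phi$, which takes finitely many values. Define
$$\nu_u(\tau)=\int_{\mathcal G(\tau)}q(\tau;u,Z_u^\tau z)\,\varphi(z)\,dz.$$

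**Comparing the two laws** By Lemma 5.1(a), Lemma 4.2 applies at every point of the path. Lemma 5.1(b) then gives, for large $n$,
$$|\nu_1(\tau)-\nu_0(\tau)|\le\int_0^1\!\!\int_{\mathcal G(\tau)}\mathcal E(\tau;u,Z_u^\tau z)\,\varphi(z)\,dz\,du\le2\int_0^1\!\!\int\mathcal E(\tau;u,z)\,\varphi(z)\,dz\,du.$$
Integrating over $\tau$, we obtain $\int|\nu_1-\nu_0|\,d\tau=o(1)$.

The densities of the record on $G_0$ and $G_s$ are
$$q_0(\tau)=\int q(\tau;0,z)\varphi(z)\,dz,\qquad q_s(\tau)=\int q(\tau;1,z)\varphi(z)\,dz.$$
Clearly $\nu_0\le q_0$, and Lemma 5.1(b) gives $\nu_1\le(1+o(1))q_s$. Let $\Pr_0$ be the joint law of $(z,\tau)$ on $G_0$. The answers are a function of the record, so
$$\mathrm{TV}(\mathbb P_s,\mathbb P_0)\le1-\int\min(q_0,q_s)\,d\tau\le1-\int\nu_0\,d\tau+o(1)=\Pr\nolimits_0[z\notin\mathcal G(\tau)]+o(1).\tag{10}$$

Now choose $S$ uniformly among the $L$-subsets of $[N]$, and $s$ uniformly in $S$, independently of $(z,\tau)$. It remains to show that the probability in (10) is $o(1)$ on average.

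**The block $s$ is rarely discarded** Since $\sum_i\|V_i\|^2\le T$, at most $T/\mu=o(N)$ blocks violate the first condition of regularity. Also $|\Psi'_a(\alpha,\beta)|\le\sum_{i\in B_a}|H_\alpha(g_i')|$, which has mean $O(k)$. So each block violates the second condition with probability $O(Rk/n^2)=o(1)$. Lemma 5.2 deletes $O(N^{1/3}\log^3n)=o(L)$ further blocks. Given $S$ and $\tau$, the index $s$ is uniform in $S$. Hence $s\notin\Gamma$ has probability $o(1)$.

**The summary says little about the densities in $S$** Let $z_S$ be the coordinates of $z$ indexed by pairs in $S$. For fixed $S$ and $s$, the event
$$\{s\in\Gamma,\ z\notin\mathcal G(\tau)\}\tag{11}$$
depends only on $(\Phi,z_S)$. If these two were independent, Lemma 5.1 would give it probability $o(1)$. By Pinsker's inequality, its true probability is at most $o(1)+\sqrt{\mathrm I(z_S;\Phi)/2}$, where $\mathrm I$ is mutual information under $\Pr_0$.

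We bound this information by Shearer's argument [6]. Order the pairs $e$ in $[N]$. The $z_e$ are independent, so conditioning on more of the other coordinates can only increase the information between $z_e$ and $\Phi$. The chain rule therefore gives
$$\mathrm I(z_S;\Phi)\le\sum_{e\subseteq S}\mathrm I(z_e;\Phi\mid z_{<e}).$$
The sum over all pairs equals $\mathrm I(z;\Phi)$, which is at most the entropy of $\Phi$. By Definition 4.1 this entropy is $O(NR\log n)$. Each pair lies in $S$ with probability at most $(L/N)^2$. Thus
$$\mathbb E_S\,\mathrm I(z_S;\Phi)=O\big(L^2R\log n/N\big)=o(1)$$
by (2). By Jensen's inequality, the event (11) has average probability $o(1)$.

Averaging (10) over $(S,s)$ proves the theorem, since $s$ is uniform in $[N]$. $\square$

## 7 Conclusion

In the semirandom model, $\vartheta$ recovers cliques of size $C\sqrt n$. An algorithm restricted to products with Gaussian error needs polynomial cost even for cliques of size $n^{1-\varepsilon}$, whatever kernel it builds from those products. The result concerns this form of access to the graph. It does not bound the running time of algorithms that inspect entries freely.

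Two questions remain open. The first is whether the bound holds for exact products with polynomially bounded integer vectors. The second is the correct exponent. Sampling $\tilde O(n/k)$ columns suffices when computation is unlimited [16, 17], and a product with a basis vector reads a column exactly, with high probability, once $\eta\le c/\sqrt{\log n}$. For $k=n^{1-\varepsilon}$, the optimal cost therefore lies between $n^{\varepsilon^2/30}$ and $n^{\varepsilon+o(1)}$.
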